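# From construction to complexity: Worst-case limits of Pauli measurement design

Claude

*Autonomous unpublished manuscript*

## Abstract

The shot cost of estimating an energy can be lowered by choosing measurement bases, estimator coefficients and shot fractions with the help of the state's covariances. We ask how much of the available reduction a polynomial-time method can guarantee. We consider unbiased estimation of Hamiltonians whose Pauli terms act on at most $k$ qubits. Each readout bit is flipped independently with known probability $p<1/2$, and we put $r=1+1/[2p(1-p)]$. For every such Hamiltonian and every state, no protocol with single-qubit projective measurements improves on the variance $V$ of uniformly random Pauli bases by more than a factor $r^k$. We then show that efficient design cannot give a substantially better guarantee, even with exact covariances. For fixed $k\ge2$, rational $p>0$ and $\varepsilon>0$, it is NP-hard to distinguish an optimal variance below $O((k/\varepsilon)^4)\,r^{-k}V$ from one above $(1-\varepsilon)V$, whenever these ranges are disjoint. The second alternative covers all unbiased processing of Pauli bases chosen before each shot. Unless P = NP, the best polynomial-time approximation ratio is therefore $r^k$ up to a factor $O(k^4)$, and it is reached without using covariances. With ideal readout, no fixed percentage of improvement over random bases can be guaranteed, even when an arbitrarily large constant improvement exists. The hardness results concern worst-case inputs, with no promise of geometric locality or of a ground state.

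## I. Introduction

Variational quantum algorithms estimate the energy of a prepared state from repeated measurements [1], and the number of shots can dominate their cost [2]. A Pauli basis measures each qubit along $X$, $Y$ or $Z$ and supplies samples of a qubit-wise commuting (QWC) group of Hamiltonian terms [3]. The simplest design, that of classical shadows, draws the basis uniformly at random [4]. Other designs try to do better by using the Hamiltonian and the state.

Locally biased shadows optimize the distribution of each axis [5]. Coefficient splitting shares terms among overlapping groups according to their covariances [6], and ghost Pauli products add operators whose coefficients cancel between groups [7]. The gain from overlap can grow with the size of the problem [8]. On a fixed list of bases, the joint choice of coefficients and shots is a second-order cone program [9]. Its dual supplies lower bounds, which Zahariev and Glezakou extended to all Pauli bases of small molecules by enumeration [10].

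Zhao, Yao, Sun and Li [11] used the optimized estimator to construct further bases. Their covariance-dependent score decides exactly whether a given candidate improves the design. Their search for candidates is greedy, however, and they note that its termination does not imply optimality over all QWC groups. Related optimization problems are known to be NP-hard. These include minimum clique cover [3], optimization of a tail bound [12], and exact circuit search and integer shot allocation [13]. Those results concern group counts or state-independent objectives. To our knowledge, the approximability of the actual variance has not been determined.

We therefore ask how far the optimum over all bases can lie below the variance of random bases, and how much of that gap an efficient algorithm can be guaranteed to recover. Covariances are essential to both questions. If they are replaced by identity matrices, random bases are within a factor $3^k$ of optimal for terms of weight at most $k$. With actual covariances and ideal readout, the optimum can be zero.

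We answer both questions as a function of the readout error probability $p$, in terms of

$$
r=1+\frac1{2p(1-p)} .
\tag{1}
$$

Theorem 1 shows that, for unbiased estimators and weight at most $k$, the optimal variance lies between $r^{-k}V$ and $V$. Theorem 2, the main result, shows that for $k\ge2$ it is NP-hard to tell the two ends of this interval apart, up to a factor polynomial in $k$. Thus, unless P = NP, random bases have the best worst-case guarantee of any polynomial-time design method up to a factor $O(k^4)$. For fixed $k\ge2$, the best ratio is $\Theta(p^{-k})$ as $p\to0$.

Theorem 1 resembles the constant-factor limits of noisy quantum metrology [14]. Theorem 2 is a counterpart of approximation resistance in constraint satisfaction [15] and uses a theorem of Chan [16]. Its main new ingredient is a state for which finding a nearly deterministic QWC combination of prescribed observables amounts to solving a satisfiability instance.

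Section II defines the problem, and Section III proves the variance bound. Section IV constructs the hard instances. Section V gives a separate exact result for fermionic Hamiltonians, and Section VI discusses limitations. The appendices construct the state used in Section IV.

## II. Problem formulation

### A. Measurement bases and estimator variance

Let $\rho$ be a state of $N$ qubits and write $\langle A\rangle=\operatorname{Tr}(\rho A)$. Let $H=c_0I+\sum_jc_jP_j$, with distinct nonidentity Pauli strings $P_j$ and real $c_j\ne0$. We call $H$ $k$-local if every $P_j$ acts on at most $k$ qubits. No geometry is assumed.

Each measured sign is flipped independently with known probability $p\in[0,1/2)$. Put

$$
t=1-2p,\qquad v=3t^{-2}-1,\qquad\text{so that}\qquad r^{-1}=\frac{t^{-2}-1}{v}.
\tag{2}
$$

For $p=0$ we read $r^{-1}=0$. The noise is equivalent to applying, before ideal readout, the product depolarizing channel $\mathcal N$ that multiplies each single-qubit Pauli operator by $t$.

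In a basis $B\in\{X,Y,Z\}^N$, dividing each recorded sign by $t$ gives unbiased estimates of all strings diagonal in $B$. A fragment $H_B=\sum_jx_jP_j$ of such strings has single-shot variance $\operatorname{Var}_B(H_B)=x^T\Gamma_Bx$, where

$$
(\Gamma_B)_{ij}=t^{-2|\operatorname{supp}P_i\cap\operatorname{supp}P_j|}\langle P_iP_j\rangle-\langle P_i\rangle\langle P_j\rangle .
\tag{3}
$$

A *design* is a list of bases, fragments formed from terms of $H$ with $\sum_BH_B=H-c_0I$, and positive shot fractions $a_B$. Its variance coefficient is $\sum_B\operatorname{Var}_B(H_B)/a_B$. Eliminating the fractions gives the objective of Ref. [11] with all $3^N$ bases available,

$$
\Phi^\star=\min_{\sum_BH_B=H-c_0I}\Big(\sum_B\sqrt{\operatorname{Var}_B(H_B)}\Big)^2 .
\tag{4}
$$

The shadow estimator [4, 17] draws $B$ uniformly. It replaces a factor $\sigma$ on qubit $l$ by $3/t$ times the recorded sign if $B_l=\sigma$, and by zero otherwise. Let $V$ be its single-shot variance.

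The first two moments of this estimator are unchanged if the axes are only $2k$-wise independent. For fixed $k$, such a distribution on $N^{O(k)}$ bases can be listed in polynomial time. Use its probabilities as shot fractions and keep the same estimator. The resulting *uniform design* has variance coefficient $\mathbb E_B\operatorname{Var}(\,\cdot\mid B)\le V$. It uses no information about $\rho$.

### B. General protocols and the design problem

A *protocol* measures $M$ independent copies one at a time. It may choose each measurement at random and according to earlier shots, and it has finitely many possible records. It returns any function $\hat H$ of the record whose mean is the energy for every input state. We consider the infimum of $M\operatorname{Var}_\rho(\hat H)$ over all $M$ and over three classes of protocols:

- $\Phi_{\rm Pauli}$ allows Pauli bases, each fixed before its shot.
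- $\Phi_{\rm loc}$ allows single-qubit projective measurements along arbitrary axes. The order and axes may depend on signs recorded earlier in the same shot.
- $\Phi_{\rm all}$ allows any measurement of $\mathcal N(\rho)$.

The first class already includes ghost terms and nonlinear estimators. Rounding shot fractions as $M\to\infty$ gives

$$
\Phi_{\rm all}\le\Phi_{\rm loc}\le\Phi_{\rm Pauli}\le\Phi^\star\le V .
\tag{5}
$$

For the computational problem, fix $k$ and a rational $p$. The input consists of $H$ and the exact expectations of all Pauli strings of weight at most $2k$. All these numbers are rational, and the expectations are promised to come from a state. They determine every $\Gamma_B$. An algorithm has *ratio* $R$ if it always outputs a design with variance coefficient at most $R\Phi^\star$.

## III. Basis evaluation and variance bounds

### A. Scores for general estimators

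Let $\{F_s\}$ be the effects of a measurement, including its noise. A real function $f$ of the outcome estimates $A_f=\sum_sf(s)F_s$. For a traceless Hermitian operator $\mu$, define the score

$$
\omega(\mu)=\sup_f\frac{\operatorname{Tr}(\mu A_f)^2}{\operatorname{Var}_\rho f}
=\sum_s\frac{\operatorname{Tr}(\mu F_s)^2}{\operatorname{Tr}(\rho F_s)},
\tag{6}
$$

with $0/0=0$. This is the Fisher information in the direction $\mu$. Restricting $A_f$ to Hamiltonian terms gives the group score of Ref. [11]. The following lemma is the Cramér–Rao bound.

**Lemma 1.** If every allowed measurement has $\omega(\mu)\le\bar\omega$, where $0<\bar\omega<\infty$, then every protocol has $M\operatorname{Var}(\hat H)\ge\operatorname{Tr}(\mu H)^2/\bar\omega$.

*Proof.* Unbiasedness is a polynomial identity in the state, so it holds for all Hermitian operators of trace one. Differentiate it at $\rho$ along $\mu$. Records of probability zero contribute nothing, because a finite score forces $\operatorname{Tr}(\mu F_s)=0$ whenever $\operatorname{Tr}(\rho F_s)=0$. We obtain $\operatorname{Tr}(\mu H)=\mathbb E[\hat H\sum_m\ell_m]$, where $\ell_m=\operatorname{Tr}(\mu F_s)/\operatorname{Tr}(\rho F_s)$ is evaluated on shot $m$. Given the past, $\ell_m$ has mean zero and variance at most $\bar\omega$. The Cauchy–Schwarz inequality completes the proof. ∎

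### B. Maximal reduction relative to random bases

Let $K$ be the $4\times4$ matrix indexed by $I,X,Y,Z$ whose $I$ row and column vanish and whose other entries are $K_{\sigma\sigma'}=3t^{-2}\delta_{\sigma\sigma'}-1$. It is positive semidefinite because $t\le1$. For a Hermitian operator $A=\sum_Pa_PP$, put $V_0(A)=\langle A^2\rangle-\langle A\rangle^2$ and

$$
V_j(A)=\sum_{|S|=j}\ \sum_{P,P'}a_Pa_{P'}\langle PP'\rangle\prod_{l\in S}K_{P_lP'_l}\qquad(j\ge1),
\tag{7}
$$

where $S$ runs over sets of qubits. The matrix $\langle PP'\rangle$ is positive semidefinite, so the Schur product theorem gives $V_j(A)\ge0$. If $A$ is $k$-local, then $V_j(A)=0$ for $j>k$.

**Theorem 1 (Maximal variance reduction).** For every $k$-local $H$, every $\rho$ and every $p\in[0,1/2)$, we have $V=\sum_{j=0}^kV_j(H)$ and

$$
\Phi_{\rm loc}\ge\sum_{j=0}^kr^{-j}V_j(H)\ge r^{-k}V,
\qquad
\Phi_{\rm all}\ge\Big(\frac{2p}3\Big)^kV .
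\tag{8}
$$

*Proof.* For $\lambda\ge0$, define a bilinear product by

$$
P\star P'=PP'\prod_l\big(1+\lambda K_{P_lP'_l}\big).
$$

It factorizes over qubits. Expanding the product gives a positive semidefinite quadratic form,

$$
Q_\lambda(A)=\langle A\star A\rangle-\langle A\rangle^2=\sum_j\lambda^jV_j(A).
$$

At $\lambda=1$, equal nonidentity letters receive the factor $3t^{-2}$ and different ones receive zero. These are the second moments of the shadow estimator, as in the noiseless formula of Ref. [5]. Hence $V=Q_1(H)$.

At $\lambda=r^{-1}$, equal letters receive the factor $t^{-2}$. For any unit vector $\hat n$, anticommutation then gives $(\hat n\cdot\vec\sigma)\star(\hat n\cdot\vec\sigma)=t^{-2}I$. The noisy effects $F_\pm=(I\pm t\,\hat n\cdot\vec\sigma)/2$ therefore satisfy

$$
F_\pm\star F_\pm=F_\pm,\qquad F_\pm\star F_\mp=0 .
$$

An effect of an adaptive single-qubit measurement is a tensor product of such effects. Two different outcomes first differ at a qubit on which they have the same axis and opposite signs. Thus $F_s\star F_{s'}=\delta_{ss'}F_s$, and $\operatorname{Var}f=Q_{1/r}(A_f)$ for every $f$.

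Define $\mu$ by $\operatorname{Tr}(\mu A)=Q_{1/r}(A,H)$, using the associated symmetric bilinear form. It is traceless because $Q_{1/r}(I)=0$. The Cauchy–Schwarz inequality gives $\omega(\mu)\le Q_{1/r}(H)=\operatorname{Tr}(\mu H)$ for every allowed measurement. Lemma 1 now gives the first bound, which is trivial if $Q_{1/r}(H)=0$.

For arbitrary effects $E_s$ applied to $\mathcal N(\rho)$, use $\sum_sf(s)^2E_s\succeq(\sum_sf(s)E_s)^2$ and $\sum_sf(s)E_s=\mathcal N^{-1}(A_f)$. The second moment of $f$ is at least $\langle\mathcal N[(\mathcal N^{-1}A_f)^2]\rangle$. This expression has the same product form, with $\lambda K$ replaced by a matrix $K'$. The nonidentity block of $K'$ has diagonal entries $t^{-2}-1$ and off-diagonal entries $t^{-1}-1$. On that block, $K'-\frac{2p}3K$ is a nonnegative multiple of the all-ones matrix. The Schur product theorem gives $\operatorname{Var}f\ge Q_{2p/3}(A_f)$, and the preceding argument applies. ∎

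The factor $r^k$ is attained. For $H=\prod_{l=1}^k(Z_l-I)$ on $|0\rangle^{\otimes k}$, the all-$Z$ basis has variance $(t^{-2}-1)^k$, whereas $V=v^k$. For fixed $k$, the sum in Eq. (8) is also a lower bound on all designs that can be evaluated in polynomial time.

## IV. Construction of hard instances

### A. Hardness of improving on random bases

**Theorem 2 (Approximation resistance).** There is an absolute constant $C$ with the following property. Fix $k\ge2$, a rational $p\in(0,1/2)$ and $\varepsilon\in(0,1)$. There is a polynomial-time map from 3-CNF formulas to inputs of the design problem, with $V>0$, such that:

(a) if the formula is satisfiable, then $\Phi^\star\le C(k/\varepsilon)^4r^{-k}V$;

(b) if the formula is unsatisfiable, then $\Phi_{\rm Pauli}\ge(1-\varepsilon)V$.

For $p=0$, the same holds with $\Phi^\star\le\varepsilon V$ in (a). In both cases, the bound in (a) needs a number of bases that depends only on $k$ and $\varepsilon$.

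**Corollary 1.** Assume P ≠ NP and fix $k\ge2$.

(i) For rational $p\in(0,1/2)$, the uniform design has ratio $r^k$. No polynomial-time algorithm has ratio below $r^k/(32Ck^4)$.

(ii) Fix $\varepsilon\in(0,1/2)$, and let $p$ be zero or a sufficiently small positive rational. No polynomial-time algorithm finds a design with variance coefficient below $(1-\varepsilon)V$ on all inputs with $V>0$ and $\Phi^\star\le\varepsilon V$.

*Proof.* The ratio $r^k$ follows from Theorem 1. Both $V$ and the variance coefficient of a listed design can be computed in polynomial time. Either excluded algorithm would therefore separate cases (a) and (b), using $\varepsilon=1/2$ for (i). ∎

### B. Registers

The hard state consists of identical independent registers. For a traceless 1-local operator $O$, let $\|O\|$ be the Euclidean norm of its Pauli coefficients. Given a state $\tau$ and $\eta>0$, call $O$ *quiet* if $\operatorname{Tr}(\tau O)=0$ and $\operatorname{Tr}(\tau O^2)\le\eta\|O\|^2$.

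**Proposition 1 (Register).** There is an absolute constant $\kappa\in(0,1]$ with the following property. Fix rational $p\in[0,1/2)$, rational $\beta,\eta\in(0,1)$, and a power of four $q\ge216/(\kappa\beta^4)$. Each 3-CNF formula determines a state $\tau$ and traceless 1-local operators $O_a$, labeled by $a\in\mathbb F_q$. The operators and all Pauli expectations of any fixed weight are rational and computable in polynomial time. Moreover:

(R1) The coefficient vectors of the $O_a$ are orthogonal, $\|O_a\|^2=1+\beta^2/2$, and every real combination of the $O_a$ is quiet. The nonzero coefficients of any one Pauli operator in the different $O_a$ have equal modulus.

(R2) If the formula is satisfiable, then $O_a=(O_a^++O_a^-)/2$. Each $O_a^\pm$ is quiet, is diagonal in a Pauli basis, uses only terms of $O_a$, and has $\|O_a^\pm\|^2=1+\beta^2$.

(R3) If the formula is unsatisfiable, there are traceless Hermitian $\mu_a$ with $\operatorname{Tr}(\mu_aO_b)=\delta_{ab}$ whose scores at $\tau$ satisfy

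$$
\frac1q\sum_a\omega(\mu_a)\le\frac{1+\beta^2}{v}
\quad\text{in every Pauli basis.}
\tag{9}
$$

Appendix B proves the proposition. A satisfying assignment allows any one label to be measured with variance close to $t^{-2}-1$. If none exists, no basis is appreciably better on the average label than random bases, whose variance is close to $v$. The ratio of these two variances is $r$. Multiplying $k$ registers will raise it to $r^k$, provided that their labels can be coordinated.

### C. The Hamiltonian

Choose a rational $\beta$ with $\varepsilon/(10k)\le\beta^2\le\varepsilon/(5k)$. Let $q$ be the least power of four allowed by Proposition 1, so that $k\le q=O(k^2/\varepsilon^2)$. We fix $\eta\le\beta^2$ in Section IV D. Put $\gamma=\beta^2q^{-k}$.

Let $\mathcal C\subseteq\mathbb F_q^k$ consist of the values of all affine polynomials at $k$ fixed distinct points. It is an additive subgroup of size $q^2$, and any two coordinates of a uniform element are uniform and independent.

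A constraint system has disjoint variable sets $W_1,\ldots,W_k$ and a list of constraints $(e,\mathbf b)$, where $e\in W_1\times\cdots\times W_k$ and $\mathbf b\in\mathbb F_q^k$. A labeling $\ell$ of the variables by $\mathbb F_q$ satisfies $(e,\mathbf b)$ if $\ell(e)\in\mathbf b+\mathcal C$. Chan's theorem [16, Theorem 1.1] applies to every $k\ge3$, every subgroup with this pairwise property and every fixed $\gamma>0$. It gives a polynomial-time map from formulas to systems such that:

- for a satisfiable formula, some labeling satisfies at least a fraction $1-\gamma$ of the constraints;
- for an unsatisfiable formula, no labeling satisfies more than a fraction $q^{2-k}+\gamma$.

For $k=2$ we have $\mathcal C=\mathbb F_q^2$, and a single constraint has both properties.

Apply this map and Proposition 1 to the same formula. Let $w(e,\mathbf a)$ be $q^{-2}$ times the fraction of constraints that have variable tuple $e$ and accept $\mathbf a\in\mathbb F_q^k$. These weights sum to one. For any labeling, $q^2\sum_ew(e,\ell(e))$ is its satisfied fraction.

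Choose rational $h(e,\mathbf a)\ge0$ with

$$
w(e,\mathbf a)\le h(e,\mathbf a)^2\le(1+\beta^2)\,w(e,\mathbf a).
\tag{10}
$$

For each $e$, we also require that no nontrivial combination of the nonzero $h(e,\cdot)$ with coefficients $0,\pm1$ vanishes. When the numbers are chosen in turn, this excludes only a constant number of values at each step.

Let $D\ge q^k$ be a power of two with $2(2q^2)^kD^{-1/2}\le\beta^2$. Identify the patterns $\mathbf a$ with distinct elements of $\mathbb F_D$, and use the trace to $\mathbb F_2$ to define

$$
\chi_{\mathbf a}(\alpha,\alpha')=(-1)^{\operatorname{tr}(\mathbf a\alpha\alpha')},\qquad\alpha,\alpha'\in\mathbb F_D .
$$

For $\mathbf a\ne\mathbf a'$, the entrywise product $\chi_{\mathbf a}\chi_{\mathbf a'}$ is a Hadamard matrix and has operator norm $\sqrt D$.

Give each variable in $W_1\cup W_2$ one register for each element of $\mathbb F_D$. Give each other variable a single register. A triple $R=(e,\alpha,\alpha')$ then specifies $k$ registers $R_1,\ldots,R_k$. Let $\rho$ be the product of copies of $\tau$ on all registers, and set

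$$
H=\sum_{R,\mathbf a}h_R(\mathbf a)\bigotimes_{j=1}^kO_{a_j}[R_j],
\qquad
h_R(\mathbf a)=\frac{\chi_{\mathbf a}(\alpha,\alpha')\,h(e,\mathbf a)}{D}.
\tag{11}
$$

Brackets indicate the register on which an operator acts. This Hamiltonian is $k$-local, and the input is computable in polynomial time. By (R1) and the choice of $h$, no Pauli string in the expansion of Eq. (11) cancels. Also $1\le\sum_{R,\mathbf a}h_R(\mathbf a)^2\le1+\beta^2$.

We repeatedly use one observation. Products of mean-zero random variables attached to different tuples $R$ are uncorrelated, because some register occurs in only one of the two tuples.

The shadow variance of a traceless 1-local $O$ is $\operatorname{Var}_\tau(O)+v\|O\|^2$. By (R1), the covariance matrix $\Sigma$ of the shadow estimates of the $O_a$ satisfies $vI\preceq\Sigma\preceq v(1+\beta^2)^2I$. Since $V=\sum_Rh_R^T\Sigma^{\otimes k}h_R$,

$$
v^k\le V\le(1+\beta^2)^{2k+1}v^k .
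\tag{12}
$$

### D. Satisfiable formulas

Let $\ell$ satisfy at least a fraction $1-\gamma$ of the constraints. For $\mathbf s\in\mathbb F_q^k$ and $\varsigma\in\{+,-\}^k$, define

$$
H_{\mathbf s,\varsigma}=2^{-k}\sum_Rh_R(\ell(e)+\mathbf s)\bigotimes_{j=1}^kO^{\varsigma_j}_{\ell(e_j)+s_j}[R_j].
\tag{13}
$$

Within this sum, each register always carries the same operator. By (R2), the fragment is therefore diagonal in one Pauli basis and uses only terms of $H$. The $(2q)^k$ fragments sum to $H$.

In its basis, the estimate of $O_a^\pm$ has mean zero and variance at most $(t^{-2}-1+\eta)(1+\beta^2)$. Put $w_{\mathbf s}=\sum_ew(e,\ell(e)+\mathbf s)$. Since $(1+\beta^2)^{k+1}\le2$,

$$
\operatorname{Var}(H_{\mathbf s,\varsigma})\le2\cdot4^{-k}(t^{-2}-1+\eta)^k\,w_{\mathbf s}.
$$

The numbers $w_{\mathbf s}$ sum to one. Shifts in $\mathcal C$ preserve the satisfied constraints, so the $q^2$ shifts in $\mathcal C$ carry total weight at least $1-\gamma$. The Cauchy–Schwarz inequality gives

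$$
\sum_{\mathbf s}\sqrt{w_{\mathbf s}}\le q+\sqrt{q^k\gamma}\le2q .
$$

Equations (4) and (12) now yield

$$
\Phi^\star\le8q^2\Big(\frac{t^{-2}-1+\eta}{v}\Big)^kV .
\tag{14}
$$

For $p>0$, choose $\eta\le(t^{-2}-1)/k$. The right side is then at most $24q^2r^{-k}V$. For $p=0$, choose $\eta$ so that $8q^2\eta^k\le\varepsilon$. Since $q$ does not depend on $p$ or $\eta$, this proves (a).

### E. Unsatisfiable formulas

Use the operators of (R3) to define

$$
\mu=\sum_{R,\mathbf a}h_R(\mathbf a)\bigotimes_{j=1}^k\mu_{a_j}[R_j],
$$

with $\tau$ on all other registers. Then $\operatorname{Tr}\mu=0$ and $\operatorname{Tr}(\mu H)=\sum_{R,\mathbf a}h_R(\mathbf a)^2\ge1$.

Fix any Pauli basis. On each register, let $\mathcal I$ be the covariance matrix of the mean-zero ratios $\operatorname{Tr}(\mu_aF_s)/\operatorname{Tr}(\tau F_s)$. Equation (9) states that $\operatorname{Tr}\mathcal I\le(1+\beta^2)q/v$. Independence of the registers gives

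$$
\omega(\mu)=\sum_R\sum_{\mathbf a,\mathbf a'}h_R(\mathbf a)h_R(\mathbf a')\prod_{j=1}^k\mathcal I[R_j]_{a_ja'_j}.
\tag{15}
$$

First consider the terms with $\mathbf a=\mathbf a'$. Fixing $\alpha,\alpha'$ selects one register for each variable. The diagonal of its matrix $\mathcal I$ is at most $(1+\beta^2)q/v$ times some probability vector $\pi$. Labeling the variables independently from these vectors shows that

$$
\sum_{e,\mathbf a}w(e,\mathbf a)\prod_j\pi_{e_j}(a_j)\le q^{-2}(q^{2-k}+\gamma)\le(1+\beta^2)q^{-k}.
$$

Use Eq. (10) and average over $\alpha,\alpha'$. These terms contribute at most $(1+\beta^2)^{k+2}v^{-k}$.

Next fix $e$ and $\mathbf a\ne\mathbf a'$. Every entry of every $\mathcal I$ has modulus at most $2q/v$. The first factor in the product in Eq. (15) depends only on $\alpha$, the second only on $\alpha'$, and the others on neither. By the Hadamard norm bound, the sum over $\alpha,\alpha'$ has modulus at most

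$$
D^{-1/2}(2q/v)^k\,h(e,\mathbf a)h(e,\mathbf a').
$$

Since $\sum_e\big(\sum_{\mathbf a}h(e,\mathbf a)\big)^2\le2q^k$, the choice of $D$ bounds the total contribution of these terms by $\beta^2v^{-k}$.

Thus $\omega(\mu)\le(1+\beta^2)^{k+3}v^{-k}$ in every Pauli basis. Lemma 1 and Eq. (12) give

$$
\Phi_{\rm Pauli}\ge(1+\beta^2)^{-(3k+4)}V\ge(1-5k\beta^2)V\ge(1-\varepsilon)V .
$$

This proves (b) and completes the proof of Theorem 2. ∎

## V. Fermionic Hamiltonians with ideal readout

For $p=0$, Theorem 2 excludes every constant ratio. For the term-based objective in Eq. (4), a shorter construction excludes every finite ratio, including ratios that grow with the input.

**Proposition 2.** For $p=0$, deciding whether $\Phi^\star=0$ is NP-hard. This holds when $H$ is the 4-local Jordan–Wigner image of a real, number-conserving two-body Hamiltonian and $\rho$ is a pure eigenstate with fixed particle number.

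*Proof.* Given a family of four-element subsets of $\{1,\ldots,n\}$, it is NP-hard to decide whether some $z\in\{\pm1\}^n$ sums to zero on each subset [18].

Introduce blocks $i^+$ and $i^-$ for $i=1,\ldots,n$, each consisting of four consecutive modes. In each block, put

$$
A=(a_1^\dagger a_2+a_2^\dagger a_1)(a_3^\dagger a_4+a_4^\dagger a_3)=\tfrac14(X_1X_2+Y_1Y_2)(X_3X_4+Y_3Y_4),
$$

$$
U=(1-2a_1^\dagger a_1)(1-2a_3^\dagger a_3)=Z_1Z_3 .
$$

No two of the five strings are QWC. On the subspace $Z_1Z_2=Z_3Z_4=-1$, each of the four strings in $A$ acts as $A$. On that subspace, $A$ and $U$ commute and take all four pairs of eigenvalues $\pm1$.

Let $H=\sum_i(A_{i^+}+U_{i^+}-A_{i^-}-U_{i^-})$. For all $i,j$ and each given subset $e$, form the sets of operators

$$
\{A_{i^+},A_{i^-}\},\quad\{U_{i^+},U_{i^-}\},\quad\{A_{i^+},U_{i^+},A_{j^-},U_{j^-}\},\quad\{A_{i^+},U_{i^-}:i\in e\}.
$$

Within the product of the block subspaces, take the joint eigenvector with all eigenvalues $+1$. For each listed set, also take the eigenvector whose eigenvalues are reversed exactly on that set. Let $\rho$ be their equal superposition. A combination of the operators $A$ and $U$ has zero variance precisely when its coefficients sum to zero on every listed set. In particular, $\rho$ is an eigenstate of $H$.

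A fragment contains at most one string from each block. Let $x_i$ and $y_i$ be its effective coefficients of $A_{i^+}$ and $U_{i^+}$, so that $x_iy_i=0$. Zero variance means that the coefficients in $i^-$ are their negatives, that $x_i+y_i$ has a common value $s$, and that $\sum_{i\in e}(x_i-y_i)=0$ for each $e$. A nonzero fragment with zero variance has $s\ne0$ and gives the solution $z_i=(x_i-y_i)/s$.

Conversely, a solution $z$ gives eight fragments with zero variance and $s=1/4$, one for each choice of $\pm z$ and of a string in $A$. They sum to $H$. ∎

## VI. Conclusion

For unbiased estimation of $k$-local Hamiltonians with independent readout errors, the largest gain of single-qubit projective measurements over random Pauli bases is exactly $r^k$. For $k\ge2$, unless P = NP, every polynomial-time design method misses a gain of order $r^k/k^4$ on some input, even with exact covariances. This applies to any efficient rule for generating candidate bases in the framework of Ref. [11]. A substantially better guarantee must therefore use additional structure in the Hamiltonian or the state.

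These results do not contradict the gains observed for molecules. The hard instances of Theorem 2 are not geometrically local, and we do not show hardness for ground states. The factor $r^k$ is large at small error rates and is not a useful bound for long Jordan–Wigner strings. Theorem 2(b) does not cover tilted axes or feed-forward within a shot, although Theorem 1 does. We also do not claim that the factor $k^4$ is optimal.

## Appendix A: States with small collective fluctuations

The building block is a slightly polarized version of a macroscopic singlet state [19]. Fix a rational $\eta\in(0,1)$. Let $L$ be a perfect square such that $(1-\eta)L$ is an even integer.

A *cloud* consists of $L$ qubits. For $\xi\in\mathbb R^3$ with $\|\xi\|_2<\eta\sqrt L$, prepare $\eta L$ *marked* qubits in the state

$$
\frac12\Big(I+\frac{\xi\cdot\vec\sigma}{\eta\sqrt L}\Big).
$$

Pair the other qubits into singlets, and apply a uniformly random permutation to all $L$ qubits. Denote the averaged state by $\tau_\xi$, and put $J_\sigma=L^{-1/2}\sum_l\sigma_l$. Total spin annihilates each singlet. Hence, for every $y\in\mathbb R^3$,

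$$
\operatorname{Tr}(\tau_\xi\,y\cdot J)=y\cdot\xi,
\qquad
\operatorname{Var}_{\tau_\xi}(y\cdot J)\le\eta\|y\|_2^2 .
\tag{A1}
$$

**Lemma 2.** Fix $t\in(0,1]$, $\eta$ and $\Lambda>0$. The following holds for all sufficiently large admissible $L$. For each Pauli basis of the cloud, there is a strictly positive probability vector $(\theta_X,\theta_Y,\theta_Z)$ such that the Fisher matrix of the recorded signs with respect to $\xi$ is at most

$$
\operatorname{diag}\big[(t^{-2}/\theta_\sigma-1)^{-1}\big]
\qquad\text{for all }\|\xi\|_\infty\le\Lambda .
$$

*Proof.* Let class $\sigma$ consist of the $\vartheta_\sigma L$ qubits measured along $\sigma$. By permutation invariance, the three sums of recorded signs over the classes are sufficient statistics.

A singlet split between two classes gives two independent fair signs. A singlet inside one class gives mean-zero signs with correlation $-t^2$. We may generate these as two opposite signs with probability $t^2$, and as two independent fair signs otherwise. Opposite signs cancel in the class sum.

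For each class, reveal the number $N_1$ of marked qubits and the number $N_0$ of independent fair signs. The law of these counts does not depend on $\xi$, and revealing them cannot decrease the Fisher matrix. Given the counts, the class sums are independent, and the sum for class $\sigma$ depends only on $\xi_\sigma$. The resulting Fisher matrix is diagonal.

Fix a class and drop its subscript on $\vartheta$. Its sum is $S=S_1+S_0$, where $S_1$ is a sum of $N_1$ independent signs of mean $b=t\xi_\sigma/(\eta\sqrt L)$, and $S_0$ is a sum of $N_0$ fair signs. Given the counts, its information about $\xi_\sigma$ is

$$
\frac{t^2}{\eta^2L(1-b^2)^2}\operatorname{Var}\big(\mathbb E[S_1\mid S]\big).
\tag{A2}
$$

We claim that, uniformly in the counts and in $\xi$,

$$
\mathbb E\operatorname{Var}(S_1\mid S)\ge\frac{N_1N_0}{N_1+N_0}-o(L).
\tag{A3}
$$

By compactness, it suffices to consider sequences on which $N_1/L\to z_1$, $N_0/L\to z_0$ and $b\sqrt L$ converges. If $z_1z_0=0$, the claim is immediate. Otherwise, the de Moivre–Laplace local limit theorem applies to both sums. Their point probabilities are $O(L^{-1/2})$ and have uniform normal approximations with error $o(L^{-1/2})$. Condition on attainable values of $S$ for which $S/\sqrt L$ converges. The law of $S_1/\sqrt L$ then converges to a normal law with variance $z_1z_0/(z_1+z_0)$. Variance is lower semicontinuous under convergence in distribution, and $S/\sqrt L$ is tight. This proves Eq. (A3).

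Since $\operatorname{Var}S_1\le N_1$, the variance in Eq. (A2) is at most $N_1^2/(N_1+N_0)+o(L)$. The counts satisfy

$$
\mathbb EN_1=\eta\vartheta L,\qquad
\mathbb E(N_1+N_0)=\big[\vartheta-t^2(1-\eta)\vartheta^2\big]L+O(1).
$$

They have variance $O(L)$, because the indicators of marked qubits, and those of cancelling singlets, have pairwise covariances $O(1/L)$. Averaging Eq. (A2) therefore gives the uniform bound

$$
\frac{\vartheta}{t^{-2}-(1-\eta)\vartheta}+o(1)=\frac1{t^{-2}/\vartheta-1+\eta}+o(1).
\tag{A4}
$$

Set $\theta_\sigma=(1-3\lambda)\vartheta_\sigma+\lambda$, with $\lambda=t^2\eta/20$. If $\vartheta\le1/3$, then $\theta\ge\vartheta$. If $\vartheta>1/3$, then $t^{-2}(1/\theta-1/\vartheta)\le18\lambda t^{-2}<\eta$. Thus $(t^{-2}/\theta-1)^{-1}$ strictly exceeds the main term of Eq. (A4) for all $\vartheta\in[0,1]$. Both functions are continuous on this interval, so the gap absorbs the error for large $L$. ∎

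## Appendix B: Construction of a register

### 1. A linear system with a gap

The next lemma uses the idea, familiar from hardness of discrepancy [20], of separating exact sign solutions of a linear system from large residuals.

**Lemma 3.** There is an absolute constant $\kappa\in(0,1]$ and a polynomial-time map from 3-CNF formulas to rational matrices $T$ with the following properties. The number $n$ of columns is a perfect square, and all absolute row and column sums are at most 6. If the formula is satisfiable, then $Tz=0$ for some $z\in\{\pm1\}^n$. Otherwise, all $x_1,\ldots,x_n\in\mathbb R^3$ and $s\in\mathbb R$ satisfy

$$
\sum_i\Big[\|x_i\|_1^2-\|x_i\|_2^2+(x_{iX}+x_{iY}-s)^2\Big]+\|T(x_X-x_Y)\|_2^2\ge\kappa ns^2,
\tag{B1}
$$

where $x_\sigma=(x_{i\sigma})_{i=1}^n$.

*Proof.* By the bounded-occurrence form of the PCP theorem [21], we may assume that each of the $m$ clauses has three distinct variables and that each variable occurs five times. In the unsatisfiable case, every assignment violates at least $\gamma_0m$ clauses, for an absolute $\gamma_0>0$.

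Represent literals by signs. For each clause $c$, add three signs $z_c,z'_c,z''_c$ and the two rows

$$
(\text{sum of the literals of }c)+z'_c+z''_c-z_c,
\qquad
z_c-\frac1m\sum_{c'}z_{c'} .
$$

Pad with zero columns to make $n=O(m)$ a square. A satisfying assignment extends to a zero of all rows with $z_c=1$.

In the unsatisfiable case, take any sign vector, and negate it if necessary so that the mean of the $z_c$ is nonnegative. A clause with $z_c=-1$ contributes at least 1 to $\|Tz\|_2^2$. A violated clause with $z_c=1$ contributes at least 4. Hence $\|Tz\|_2^2\ge\kappa_0n$ for an absolute $\kappa_0\in(0,1]$.

Given real $x$, set $z_i=1$ if $|x_{iX}|\ge|x_{iY}|$ and $z_i=-1$ otherwise. Let $m_i$ be whichever of $x_{iX},x_{iY}$ was not selected, and let $e_i=x_{iX}+x_{iY}-s$. Then

$$
x_{iX}-x_{iY}-sz_i=z_i(e_i-2m_i),\qquad(e_i-2m_i)^2\le3(e_i^2+2m_i^2).
$$

The $i$th bracket in Eq. (B1) is at least $e_i^2+2m_i^2$. Let $E$ be the sum of the brackets. Since $T$ has operator norm at most 6,

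$$
|s|\sqrt{\kappa_0n}\le\|T(x_X-x_Y)\|_2+6\sqrt{3E}.
$$

The Cauchy–Schwarz inequality gives Eq. (B1) with $\kappa=\kappa_0/109$. ∎

### 2. The state and its observables

Let $\Omega=\{\pm\hat e_X,\pm\hat e_Y,\pm\hat e_Z\}^q$, where $\hat e_\sigma$ are the coordinate vectors of $\mathbb R^3$. A register has two kinds of clouds:

- *Selector* clouds are indexed by $(i,\zeta)$, with $1\le i\le n$ and $\zeta\in\Omega$. They encode the choice of a label in the manner of the long code [22].
- *Witness* clouds are indexed by $(a,i)$, with $a\in\mathbb F_q$ and $1\le i\le n$. They encode a solution of $Tz=0$.

A vector $x$ now has three coordinates for each cloud. Write $x\cdot J$ for the corresponding combination of collective operators, so that $\|x\cdot J\|=\|x\|_2$. Let $u_a$ equal $\zeta_a/\sqrt{n|\Omega|}$ on selector cloud $(i,\zeta)$ and vanish on the witness clouds. The vectors $u_a$ are orthonormal.

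Write $y_a=u_a\cdot x$. Let $\mathcal D$ be the list of vectors $d$ for which the linear forms $d\cdot x$ are:

(i) the selector coordinates of $x-\sum_ay_au_a$;

(ii) $x_{aiX}+x_{aiY}-\beta y_a/\sqrt n$, for all $a,i$;

(iii) the coordinates of $T\big((x_{aiX}-x_{aiY})_{i=1}^n\big)$, for all $a$.

Take independent variables $g_d$ with density proportional to $(16-g^2)^2$ on $[-4,4]$. The logarithmic derivative of this density has mean zero and second moment $10/16$. Define

$$
\xi=\sum_{d\in\mathcal D}g_d\,d,
\qquad
\tau=\mathbb E\bigotimes_{\text{clouds }c}\tau_{\xi_c}.
\tag{B2}
$$

For each coordinate $j$, the sum $\sum_d|d_j|$ is at most $1+2q$ on a selector cloud and at most 7 on a witness cloud. Hence $\|\xi\|_\infty$ is bounded independently of the formula. We may therefore choose a constant cloud size $L$ for which Lemma 2 applies.

A Pauli expectation of fixed weight is the mean of a rational polynomial of fixed degree in the $g_d$. It is rational and computable in polynomial time.

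By Eq. (A1), $x\cdot J$ is quiet whenever all forms (i)–(iii) vanish at $x$. Indeed, its conditional mean $x\cdot\xi$ is zero, and the clouds are conditionally independent.

Let $\hat e_{ai\sigma}$ denote the coordinate vectors of the witness clouds. Put $O_a=o_a\cdot J$, where

$$
o_a=u_a+\frac{\beta}{2\sqrt n}\sum_i(\hat e_{aiX}+\hat e_{aiY}).
$$

The vectors $o_a$ are orthogonal, have squared norm $1+\beta^2/2$, and annihilate all the forms. Their nonzero entries at any one coordinate have equal modulus. This proves (R1).

If $Tz=0$, put $O_a^\pm=o_a^\pm\cdot J$, where

$$
o_a^\pm=o_a\pm\frac{\beta}{2\sqrt n}\sum_iz_i(\hat e_{aiX}-\hat e_{aiY}).
$$

These vectors also annihilate all the forms. They have squared norm $1+\beta^2$ and at most one nonzero coordinate in each cloud. This proves (R2).

### 3. Scores in the unsatisfiable case

Define $\mu_a=\mathbb E\big[u_a\cdot\nabla_\xi\bigotimes_c\tau_{\xi_c}\big]$. It is traceless, and Eq. (A1) gives $\operatorname{Tr}(\mu_aO_b)=u_a\cdot o_b=\delta_{ab}$.

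Fix a Pauli basis, and let $\theta_j$ be the numbers supplied by Lemma 2 for all its clouds. For any function $f$ of the outcomes, put

$$
x=\mathbb E\,\nabla_\xi\,\mathbb E[f\mid\xi],
\qquad\text{so that}\qquad
y_a=\operatorname{Tr}(\mu_aA_f).
$$

We bound the two parts of the law of total variance separately, as in the van Trees inequality [23].

The conditional Cramér–Rao inequality and Jensen's inequality give

$$
\mathbb E\operatorname{Var}(f\mid\xi)\ge\sum_j(t^{-2}/\theta_j-1)\,x_j^2 .
$$

Integration by parts expresses $d\cdot x$ as minus the covariance of $\mathbb E[f\mid\xi]$ with the logarithmic derivative of the density of $g_d$. These derivatives are orthogonal and have norm at most one. Bessel's inequality gives $\operatorname{Var}\mathbb E[f\mid\xi]\ge\sum_d(d\cdot x)^2$. Therefore

$$
\operatorname{Var}f\ge\sum_j(t^{-2}/\theta_j-1)\,x_j^2+\sum_{d\in\mathcal D}(d\cdot x)^2 .
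\tag{B3}
$$

On any cloud $c$, the Cauchy–Schwarz inequality bounds the first sum below by $\|x_c\|_1^2-\|x_c\|_2^2$. Apply Lemma 3 to each label with $s=\beta y_a/\sqrt n$. The witness coordinates and the forms (ii) and (iii) together contribute at least $\nu\|y\|_2^2$, where $\nu=\kappa\beta^2$.

The selector coordinates and the forms (i) together contribute $t^{-2}\sum_jx_j^2/\theta_j-\|y\|_2^2$, with the sum restricted to selector coordinates. Define $\Theta_{ab}=\sum_j\theta_ju_{a,j}u_{b,j}$, so that $0\prec\Theta\preceq I$. At fixed $y$, the minimum of $\sum_jx_j^2/\theta_j$ is $y^T\Theta^{-1}y$. Thus

$$
\operatorname{Var}f\ge y^T\big[t^{-2}\Theta^{-1}-(1-\nu)I\big]y .
$$

By Eq. (6), $\omega(\mu_a)$ is at most the $a$th diagonal entry of the inverse of this matrix. Consequently,

$$
v\sum_a\omega(\mu_a)\le\operatorname{Tr}G(\Theta),
\qquad
G(z)=\frac{(3-t^2)z}{1-t^2(1-\nu)z}.
\tag{B4}
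$$

It remains to show that most eigenvalues of $\Theta$ are close to $1/3$. With expectation over uniform $(i,\zeta)$,

$$
\Theta-\tfrac13I=\sum_\sigma\Delta^\sigma,
\qquad
\Delta^\sigma_{ab}=\mathbb E\big[\theta_{i\zeta\sigma}\,(\zeta_{a\sigma}\zeta_{b\sigma}-\tfrac13\delta_{ab})\big].
$$

For fixed $\sigma$, the functions $\zeta_{a\sigma}^2-1/3$ and $\zeta_{a\sigma}\zeta_{b\sigma}$ with $a<b$ are mutually orthogonal. Their squared norms are $2/9$ and $1/9$, respectively. Bessel's inequality gives $\|\Delta^\sigma\|_F^2\le\frac29\mathbb E\,\theta_{i\zeta\sigma}^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\sum_\sigma\theta_{i\zeta\sigma}^2\le1$,

$$
\big\|\Theta-\tfrac13I\big\|_F^2\le3\sum_\sigma\|\Delta^\sigma\|_F^2\le1 .
\tag{B5}
$$

For $0\le z\le1/2$,

$$
G(z)\le1+\frac{3z-1}{1-t^2z}\le1+6\big|z-\tfrac13\big| .
$$

For $1/2<z\le1$, we have $G(z)\le3/\nu$. By Eq. (B5), at most 36 eigenvalues lie in this second range. Summing over the eigenvalues gives

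$$
\operatorname{Tr}G(\Theta)\le q+6\sqrt q+\frac{108}{\kappa\beta^2}\le(1+\beta^2)q,
$$

where the last step uses $q\ge216/(\kappa\beta^4)$. Together with Eq. (B4), this proves (R3) and Proposition 1. ∎
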